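# How Far Can One Continue to Regard? Optimal Distributions on the Data Generating Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian posteriors and generalized fiducial distributions are parameter marginals of distributions on one manifold, formed by the pairs of random components and parameters that reproduce the data. We study the other marginal. The random components have a known distribution before the data are seen, and we ask how closely a draw from the manifold can retain it in repeated sampling. For regular models with $N$ independent units, the smallest total variation error that any method can achieve, averaged locally over the parameter, is $\kappa/\sqrt{2\pi N}$ to first order. Here $\kappa$ is an explicit curvature of the data generating equation. Methods that draw the parameter and then impute the random components conditionally, including all Bayesian methods, obey a second sharp bound. Fiducial inference can break this second bound. In repeated measures analysis of variance with $I$ conditions and intraclass correlation $\gamma$, it does so exactly when $2(I-1)\gamma(1-\gamma)>1$. A change of the fiducial Jacobian attains the first bound and is invariant to transformations of the data.

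## 1. Introduction

A data generating equation (DGE) $Y=G(U,\theta)$ writes the data as a function of a parameter $\theta$ and of random components $U$ with a known density $\rho$. Observing $Y=y$ confines $(U,\theta)$ to the *data generating manifold* $\mathcal G(y)$. Liu, Hannig and Murph (2022), henceforth LHM, showed that Bayesian inference and generalized fiducial inference (GFI) both place a density on this manifold. Their theory allows more random components than observations, as in models with random effects. They also proposed a sense in which GFI is objective: in the phrase of Dempster (1963), it "continues to regard" $\rho$ as the ambient density of $U$.

That property concerns how a density is constructed, but it has a frequentist counterpart. Generate $Y$ at a fixed parameter value and draw $(U^*,\theta^*)$ from a distribution on $\mathcal G(Y)$. If $U^*$ still has density $\rho$, then it is a perfect set of residuals and random effects: it reproduces the data, and every diagnostic computed from it has its nominal null distribution. How close to this ideal can a distribution on the manifold come, and which distribution comes closest?

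The ideal is attained in models with group or partitionable structure (Durbin, 1961; Fraser, 1968; Dawid and Stone, 1982). Diagnostics computed from one posterior draw are exact on average over a proper prior (Johnson, 2007; Covington and Miller, 2025), and asymptotic validity at a fixed parameter has been studied by Johnson (2004) and Gosselin (2011). Barber and Janson (2022) and Bhaduri et al. (2025) give total variation upper bounds for the related problem of resampling the data. We know of no lower bound that covers all distributions on the manifold, and of no comparison between Bayesian inference and GFI in these terms.

Our main result, Theorem 1, gives two lower bounds. One holds for every method. The other holds for every method that imputes $U$ from its conditional distribution given the data and a parameter draw. Theorem 2 shows that both constants are attained and finds the constant of GFI. The two bounds can differ only when there are more random components than observations. In that case the fiducial Jacobian depends on the unobserved components, and this can give GFI an advantage that no prior can match, even one that depends on the data.

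Section 2 sets up the problem, and Section 3 states and discusses the results. Section 4 treats the repeated measures analysis of variance (ANOVA) model of LHM, and Section 5 lists limitations. Proofs are in the appendices.

## 2. Post-Data Distributions of Random Components

### 2.1 Data Generating Equation

The data consist of $N$ independent units
$$Y_i=g(U_i,\theta)\in\mathbb R^{n_1},\qquad i=1,\dots,N.$$
The $U_i$ are i.i.d. with a density on an open subset of $\mathbb R^{m_1}$, and $\Theta\subset\mathbb R^q$ is bounded, open and convex. Stacking the units gives $Y=G(U,\theta)$, the density $\rho$ of $U$, the likelihood $f(y|\theta)=\prod_i f_1(y_i|\theta)$, and
$$\mathcal G(y)=\{(u,\theta):\theta\in\Theta,\ G(u,\theta)=y\}.$$

Let $Q_\theta(du|y)=\prod_iQ_\theta(du_i|y_i)$ be the conditional distribution of $U$ given $G(U,\theta)=y$. We use the version supplied by the co-area formula. Its density on $\{u:G(u,\theta)=y\}$ is $\rho\det(\nabla_uG\nabla_uG^\top)^{-1/2}/f(y|\theta)$; see Lemma 2 of LHM.

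The model is assumed to be defined on a compact convex set $\Theta^+$ whose interior contains $\overline\Theta$. We write $T(y)$ for a measurable maximizer of the likelihood over $\Theta^+$.

### 2.2 Post-Data Rules

A *rule* is a Markov kernel $K(du,d\theta|y)$ that is concentrated on $\mathcal G(y)$ for almost every $y$. With $(U^*,\theta^*)\sim K(\cdot|Y)$, its *calibration error* is
$$\Delta_N(\theta)=\sup_B\big|P_\theta\{U^*\in B\}-P\{U\in B\}\big|.$$
This is the largest difference between the actual and nominal size of a test applied to $U^*$.

A rule is *two-stage* if $K(du,d\theta|y)=r(d\theta|y)Q_\theta(du|y)$ for some kernel $r$. Bayesian inference is two-stage under any prior, data dependent or not. So is conditional imputation at a point estimate or at a bootstrap draw.

The rule with *weight* $w(u,\theta)\ge0$ is
$$K(du,d\theta|y)=\frac{w(u,\theta)\,Q_\theta(du|y)\,f(y|\theta)\,d\theta}{\mathcal Z(y)},\tag{1}$$
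where $\mathcal Z(y)$ is the normalizing constant. The rule is arbitrary where $\mathcal Z(y)\in\{0,\infty\}$. By the co-area formula, (1) has density proportional to $\rho\,w\det(\nabla G\nabla G^\top)^{-1/2}$ on $\mathcal G(y)$. Propositions 1 and 2 of LHM identify the weights of Bayesian inference with prior $p$ and of GFI as
$$w_B=p(\theta),\qquad w_F=\det(\nabla_\theta G^\top\nabla_\theta G)^{1/2}.$$
We take (1), with these weights, as the definition of the two methods on $\Theta$. If $m_1>n_1$, GFI is in general not two-stage.

### 2.3 An Illustrative Example

Let $Y_i=\theta+U_i$ with standard Gaussian errors, and for the moment let $\theta$ range over $\mathbb R$. Ordinary residuals sum to zero, so they have $\Delta_N=1$. A fiducial draw gives $U_i^*=Y_i-\bar Y+\xi/\sqrt N$, with an independent standard Gaussian $\xi$, and so $\Delta_N=0$. We shall see that no rule can imitate this in the following model.

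**Example 1.** Consider a bivariate Gaussian distribution with standard margins and correlation $\theta$, as in Example 2 of LHM. After a rotation, one unit is generated by
$$g(u_1,\theta)=\big(\sqrt{1+\theta}\,u_{11},\ \sqrt{1-\theta}\,u_{12}\big),$$
where $U_{11}$ and $U_{12}$ are independent standard Gaussian variables.

## 3. Geometry of Calibration

### 3.1 Curvature of a Data Generating Equation

Put $\ell(u_1;\theta,t)=\log f_1(g(u_1,\theta)|t)$. Consider functions of $u_1$ and of finitely many parameters in $\Theta^+$. We call such a function *regular* if it is smooth in the parameters and the supremum over the parameters of each absolute partial derivative, including that of order zero, has all moments.

**Assumption 1.**

1. The map $g$ is smooth and $\nabla_ug$ has full row rank. Its values lie in an open set $\mathcal Y_1$, and $f_1$ is smooth and positive on $\mathcal Y_1\times\Theta^+$. The model is identifiable on $\Theta^+$, with nonsingular Fisher information $\mathcal I(\theta)$ per unit.
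2. The functions $g$ and $\ell$ are regular.
3. Let $c(u_1;\theta,t)$ be a finite product of parameter derivatives of $g$ and $\ell$, and put $\tilde c(y_1;\theta,t)=\int c\,Q_\theta(du_1|y_1)$. Then $\tilde c(g(u_1,\theta');\theta,t)$ is regular in $(\theta',\theta,t)$.

Conditions 2 and 3 hold for every smooth DGE $g=\mu(\theta)+A(\theta)u_1$ with Gaussian $U_1$ and $A$ of full row rank. In that case all the functions involved are polynomials in $u_1$ with smooth coefficients.

Define
$$S(u_1,\theta)=\nabla_t\ell(u_1;\theta,t)\big|_{t=\theta},\qquad V=\mathcal I^{-1}S,\qquad H=\sum_{j=1}^q\frac{\partial V_j}{\partial\theta_j}.\tag{2}$$
For fixed $u_1$, the influence function $V$ is a vector field on $\Theta$, and $H$ is its divergence. Both have mean zero.

For each $\theta$, the centered square integrable functions of $U_1$ split into three orthogonal subspaces:

- the span of the scores, with projection $\Pi_0$;
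- the functions of $Y_1$ that are orthogonal to the scores, with projection $\Pi_1$;
- the functions with zero conditional mean given $Y_1$, with projection $\Pi_2$.

With $\|\cdot\|$ denoting the $L^2$ norm, put
$$\kappa=\|\Pi_1H\|,\qquad \eta=\|\Pi_2H\|,\qquad \alpha=\mathbb E[HS].$$
Then $\Pi_0H=\alpha^\top V$. A reparameterization changes $H$ by a linear combination of the scores, so it leaves $\kappa$ and $\eta$ unchanged.

When $q=1$, the standardized score $S^\circ=S/\sqrt{\mathcal I}$ has unit norm and is therefore orthogonal to its derivative. Hence
$$\Pi_1H+\Pi_2H=\mathcal I^{-1/2}\,\partial_\theta S^\circ.\tag{3}$$
This resembles the statistical curvature of Efron (1975), except that the score is differentiated at fixed $u_1$ rather than at fixed $y_1$.

### 3.2 Lower Bounds

The proof of the following result is in Appendix B.

**Theorem 1.** *Under Assumption 1, every sequence of rules satisfies, for every open $O\subset\Theta$,*
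$$\liminf_{N\to\infty}\sqrt{2\pi N}\int_O\Delta_N(\theta)\,d\theta\ \ge\int_O\kappa\,d\theta.\tag{4}$$
*Every sequence of two-stage rules satisfies*
$$\liminf_{N\to\infty}\sqrt{2\pi N}\int_O\Delta_N(\theta)\,d\theta\ \ge\int_O\sqrt{\kappa^2+\eta^2}\,d\theta.\tag{5}$$

**Remark 1.** The rules need not be smooth or consistent, and they may depend on $O$. Some averaging is necessary, because the two-stage rule with $\theta^*\equiv\theta_1$ has $\Delta_N(\theta_1)=0$.

**Remark 2.** The idea of the proof is to hold $u$ fixed and move $\theta$ until $T(G(u,\theta))$ equals the true parameter. Engen and Lillegård (1997) used such a move to simulate conditionally on a sufficient statistic. If $u$ was drawn from $\mathcal G(Y)$, the move nearly recovers $Y$, whatever the rule. If $u$ was drawn from $\rho$, it produces data whose distribution is tilted by a Jacobian close to $1+N^{-1}\sum_iH(u_i,\theta)$. A suitable test detects the tilt.

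**Example 1 (continued).** Here $\mathcal I=(1+\theta^2)/(1-\theta^2)^2$ and
$$\sqrt2\,S^\circ=(u_{11}^2-1)\cos\omega-(u_{12}^2-1)\sin\omega,\qquad \omega=\pi/4+\arctan\theta.$$
Since $U_1$ is a function of $Y_1$ for each $\theta$, we have $\eta=0$. Then (3) gives
$$\kappa=(1-\theta^2)(1+\theta^2)^{-3/2}>0.$$
Every rule has an average error of order at least $N^{-1/2}$ on every interval.

### 3.3 Bayesian, Fiducial and Optimal Weights

We add a third weight,
$$w_*(u,\theta)=\Big|\det\nabla_\theta\nabla_t^\top\log f\big(G(u,\theta)\,\big|\,t\big)\Big|_{t=T(y)},\qquad y=G(u,\theta).\tag{6}$$
Up to constants, all three weights have the form
$$w(u,\theta)=\Big|\det\frac1N\sum_{i=1}^Na\big(u_i;\theta,T(y)\big)\Big|^\nu,$$
with the following choices.

| Weight | $a(u_1;\theta,t)$ | $\nu$ |
|---|---|---|
| $w_B$ | a smooth positive scalar $p(\theta,t)$ | $1$ |
| $w_F$ | $\nabla_\theta g^\top\nabla_\theta g$ | $1/2$ |
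| $w_*$ | $\nabla_\theta\nabla_t^\top\ell$ | $1$ |

The first row includes priors that depend on the data through $T$. Let $M(\theta,t)=\mathbb Ea(U_1;\theta,t)$, which is nonsingular at $t=\theta$ (Appendix A). Define
$$b=\nu\operatorname{tr}\{M^{-1}(a-M)\},\qquad \beta=\nu\,\nabla_\theta\log|\det M(\theta,t)|,$$
both evaluated at $t=\theta$. The next theorem is proved in Appendix C.

**Theorem 2.** *Under Assumption 1, each of these weights satisfies*
$$\sqrt{2\pi N}\,\Delta_N(\theta)\to\|R\|,\qquad R=H+\beta^\top V-b+\Pi_1b,\tag{7}$$
*uniformly on compact subsets of $\Theta$. For $w_B$, $w_F$ and $w_*$, respectively,*
$$\begin{aligned}
\|R_B\|^2&=\kappa^2+\eta^2+(\alpha+\beta)^\top\mathcal I^{-1}(\alpha+\beta),\\
\|R_F\|^2&=\kappa^2+\|\Pi_2(H-b)\|^2+\|\Pi_0(H-b)+\beta^\top V\|^2,\\
\|R_*\|^2&=\kappa^2.
\end{aligned}$$
*Consequently, whenever $\overline O\subset\Theta$, the weight $w_*$ attains (4), and the prior $p(\theta,T)=\exp\{-\alpha(T)^\top\theta\}$ attains (5).*

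**Remark 3.** Two ingredients have antecedents.

For real observations generated by their quantile function, $H+V^\top\nabla\log p=0$ is a differentiated form of the predictive matching equation of Datta et al. (2000). In that setting, Sweeting (2008) derived the necessary condition $\nabla\log p=-\alpha$ and suggested a data-dependent local solution.

When $m_1=n_1$, the weight (6) is, up to a function of $y$, the default prior of Fraser et al. (2010). Similar Jacobians occur in the conditional Monte Carlo method of Lindqvist and Taraldsen (2005). What is new here is the use of (6) on $\mathcal G(y)$, where it need not be a prior, and its optimality among all rules.

#### Question 1: Is GFI Better Calibrated Than Bayesian Inference?

If $g(\cdot,\theta)$ is injective, then every rule is two-stage and $\eta=0$. A data-dependent prior is then optimal, and GFI cannot improve on it to first order.

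With unobserved random components, no prior can reduce the term $\eta^2$. GFI replaces it by $\|\Pi_2(H-b)\|^2$, so fluctuations of the fiducial Jacobian can cancel part of it. Section 4 shows that either method can win within a single model.

#### Question 2: When Does the Obstruction Vanish?

We give the answer for two classes of models. The proofs are in Appendix D.

**Proposition 1.** *Let Assumption 1 hold with $q=n_1=1$ and $\mathcal Y_1$ an interval. Suppose the distribution function $F(y|\theta)$ is smooth, with $\partial_\theta F<0$. Then $\kappa$ does not depend on the choice of $g$. It vanishes on $\Theta$ if and only if*
$$F(y|\theta)=F_0\{\varphi_1(y)-\varphi_2(\theta)\}$$
*for smooth functions $F_0,\varphi_1,\varphi_2$ with positive derivatives.*

These transformed location families are the ones that appear in Lindley's (1958) characterization of fiducial distributions that are posteriors. Outside them, no rule achieves $\int_\Theta\Delta_N=o(N^{-1/2})$.

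**Proposition 2.** *Let $Y_i=X\mu+\sigma_zBZ_i+\sigma_eE_i$, where $Z_i$ and $E_i$ are independent standard Gaussian vectors, $X$ has full column rank, and $\sigma_z,\sigma_e>0$. Suppose the eigenvalues $\lambda_1,\dots,\lambda_{n_1}$ of $BB^\top$ are not all equal. Let $s_3$ and $s_4$ be the standardized third and fourth central moments of the numbers $d_j=\lambda_j/(\sigma_e^2+\sigma_z^2\lambda_j)$. Then*
$$\kappa^2=2(s_4-s_3^2-1)/n_1.$$
*This vanishes if and only if $BB^\top$ has exactly two distinct eigenvalues.*

For replicates of a one-way random effects layout, the eigenvalues are zero and the group sizes. Thus $\kappa=0$ precisely when the layout is balanced.

#### Question 3: Is the Optimal Rule Invariant?

LHM point out that GFI generally changes when the data are transformed. The weight (6) does not, because a diffeomorphism of the data space adds to the log-likelihood a term free of $t$.

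Under a reparameterization, (6) acquires one Jacobian at $\theta$, as a density should. It acquires another at $T(y)$, which is constant on $\mathcal G(y)$. The rule is therefore invariant in both senses.

For computation, $w_*=|\det\{C(y)\nabla_\theta G\}|$ with $C(y)=\nabla_t\nabla_y^\top\log f(y|t)|_{t=T(y)}$. Once this matrix is available, only one determinant in the target density of the LHM sampler needs to be changed.

## 4. Example: Repeated Measures ANOVA

Each of $N$ subjects is measured under $I\ge2$ conditions:
$$Y_i=\mu+\sigma_zZ_i1_I+\sigma_eE_i\in\mathbb R^I.$$
The scalars $Z_i$ and vectors $E_i$ are independent and standard Gaussian, and $\theta=(\mu,\sigma_z,\sigma_e)$ with $\sigma_z,\sigma_e>0$. Let $\gamma=\sigma_z^2/(\sigma_z^2+\sigma_e^2)$. Write $\bar y_i$ for the mean of subject $i$ and $\bar y$ for the grand mean. Appendix E proves the following.

**Proposition 3.** *In this model $\kappa=0$, and:*

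1. *The best constant for two-stage rules is*
$$\eta=\sqrt{\frac{1-\gamma}{I\gamma}}.$$
*It is attained by the prior that is flat in $\mu$, $\log\sigma_e^2$ and $\log(\sigma_e^2+I\sigma_z^2)$.*

2. *The constant of GFI is*
$$\|R_F\|=\frac1{\gamma\sqrt{2I(I-1)}}.$$
*It is smaller than $\eta$ if and only if $2(I-1)\gamma(1-\gamma)>1$.*

3. *On $\mathcal G(y)$, the optimal weight is proportional to $\sigma_e^{-1}\big|\sum_i(\bar y_i-\bar y)z_i\big|$. For each $\theta\in\Theta$, its calibration error is exponentially small in $N$.*

The growth data analyzed by LHM have $I=4$. For that design, GFI asymptotically outperforms every two-stage rule on each open set with compact closure in $\Theta$ on which $|\gamma-1/2|<1/\sqrt{12}$, that is, roughly $0.21<\gamma<0.79$. When $|\gamma-1/2|>1/\sqrt{12}$, the prior in part 1 does better.

The two-stage rules include drawing $\theta^*$ from the fiducial marginal and then imputing $U^*$ from $Q_{\theta^*}$. The advantage of GFI therefore belongs to its joint distribution on the manifold. It is lost if the sampled random components are discarded and imputed again.

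## 5. Concluding Remarks

The squared calibration constant has three parts. One can be removed by a data-dependent prior. The second can be removed only by changing the conditional distribution of the random components. The third, $\kappa^2$, cannot be removed by any distribution on the data generating manifold.

The results assume identically distributed units and a bounded parameter space of fixed dimension, away from zero variance components. They concern the null distribution of diagnostics and say nothing about power. When $\kappa$ vanishes, the best rate is exponential in the ANOVA model, but we have not determined it in general.

## Appendix A. Preliminary Estimates

A bar denotes an average over units, and $y_\theta=G(U,\theta)$ with $U\sim\rho$. An event is *negligible* if its probability is $O(N^{-j})$ for every $j$. We write $X_N=O_\prec(N^{-r})$ if $\{|X_N|>N^{\delta-r}\}$ is negligible for every $\delta>0$. If also $\mathbb EX_N^2$ is bounded, then $\mathbb E|X_N|=O(N^{\delta-r})$.

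For a regular function $c$, the Rosenthal and Sobolev inequalities bound all moments of $N^{1/2}\|\bar c-\mathbb Ec\|_{C^j}$. Hence, for each $j$,
$$\|\bar c-\mathbb Ec\|_{C^j}=O_\prec(N^{-1/2}).\tag{A.1}$$

If $c$ is a function of $y_1$ and $c\circ g$ is regular, then $\int|c|\,|\nabla_\theta f_1|\,dy_1$ is bounded in $\theta$. Fubini's theorem gives
$$\nabla_\theta\,\mathbb Ec(g(U_1,\theta))=\mathbb E[cS].\tag{A.2}$$
Applying this to $c=1$ and to the score yields $\mathbb ES=0$ and $\mathbb E\nabla_\theta\nabla_t^\top\ell=-\mathbb E\nabla_t^2\ell=\mathcal I$ at $t=\theta$. In particular, $M(\theta,\theta)$ is nonsingular for $w_*$. It is also nonsingular for $w_F$: if $(\nabla_\theta g)v=0$ almost surely, then (A.2) with smooth compactly supported $c$ gives $v^\top S=0$, so $v=0$.

**Lemma 1.** *Let $T_U(\theta)=T(y_\theta)$, and fix a compact $\Theta_0\subset\Theta$. Outside a negligible event, $T_U$ is a diffeomorphism of $\Theta$ onto a set containing $\Theta_0$, and*
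$$\bar\ell(\theta,T_U(\theta))-\bar\ell(\theta,t)\ge c_0|t-T_U(\theta)|^2\tag{A.3}$$
*for all $\theta\in\overline\Theta$ and $t\in\Theta^+$, where $c_0>0$ is a constant. Moreover, for each $j$,*
$$T_U(\theta)=\theta+\bar V(\theta)+O_\prec(N^{-1})\quad\text{in }C^j(\overline\Theta).\tag{A.4}$$

*Proof.* The function $\mathbb E\ell(U_1;\theta,\cdot)$ has its unique maximum at $\theta$, with Hessian $-\mathcal I(\theta)$. By compactness and (A.1), outside a negligible event, $\bar\ell(\theta,\cdot)$ is uniformly strongly concave on a small fixed ball about $\theta$ and uniformly below $\bar\ell(\theta,\theta)$ off that ball. This proves (A.3). The implicit function theorem shows that $d=T_U-\theta$ is smooth, with bounded derivatives up to any fixed order.

The likelihood equation reads
$$d=J^{-1}\bar S,\qquad J=-\int_0^1\nabla_t^2\bar\ell(\theta,\theta+sd)\,ds.$$
Since $\bar S=O_\prec(N^{-1/2})$ in $C^j$, the same holds for $d$, and then for $J-\mathcal I$. This gives (A.4). Finally, $d$ is a uniformly small contraction on a convex set. So $T_U$ is injective, and $\theta=t-d(\theta)$ has a solution in $\Theta$ for every $t\in\Theta_0$. ∎

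## Appendix B. Proof of Theorem 1

Fix $\epsilon>0$ and a smooth probability density $\lambda$ with compact support in $O$. We use $\lambda$ as an auxiliary prior, in the manner of Bickel and Ghosh (1990). Choose a compact convex $\Theta_0\subset\Theta$ whose interior contains its support.

To prove (4), set $k=0$. To prove (5), set $k=\Pi_2H=H-\tilde H(g(u_1,\theta),\theta)$. In either case put $\sigma=\|\Pi_1H+k\|$.

### B.1 Construction of a Test

Let
$$h(y_1,t)=\tilde H(y_1,t)-\alpha(t)^\top\mathcal I(t)^{-1}\nabla_t\log f_1(y_1|t),$$
so that $h(g(u_1,t),t)=\Pi_1H(u_1,t)$. With $T=T(y)$, define
$$X(y)=N^{-1/2}\sum_ih(y_i,T),\qquad v_j(y,\theta)=\frac1N\sum_i\int k(u_i,\theta)^j\,Q_\theta(du_i|y_i),$$
$$s(y,\theta)=\max\{\epsilon,\ 2\epsilon+v_2(y,T)-v_2(y,\theta)\}.$$
Let $\psi_s(x)=\Phi(-x/\sqrt s)$, where $\Phi$ is the standard Gaussian distribution function. For $y=G(u,\theta)$, put
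$$\chi(u,\theta)=\psi_{s(y,\theta)}\big(X(y)+N^{1/2}\bar k(u,\theta)\big)\in[0,1].$$

The function $h_0(\theta,t)=\mathbb Eh(g(U_1,\theta),t)$ vanishes on the diagonal. By (A.2) and $\Pi_1H\perp S$, so do its first derivatives. Thus (A.4) gives $h_0(\theta,T_U(\theta))=O_\prec(N^{-1})$ in $C^2(\overline\Theta)$. Together with (A.1), this yields, in the same norm,
$$X(y_\theta)=N^{1/2}\,\overline{\Pi_1H}+O_\prec(N^{-1/2}),\qquad s(y_\theta,\theta)=2\epsilon+O_\prec(N^{-1/2}).$$
Consequently,
$$\chi(U,\theta)=\psi_{2\epsilon}\big(N^{1/2}\,\overline{\Pi_1H+k}\big)+O_\prec(N^{-1/2}),\qquad \|\chi(U,\cdot)\|_{C^2}=O_\prec(1).\tag{B.1}$$

By Lemma 1 and (B.1), there is a Borel set $\mathcal E_N$, with negligible complement under $\rho$, on which the following hold:

- $T_u$ is an orientation-preserving diffeomorphism of $\Theta$ onto a set containing $\Theta_0$;
- $\sup_\theta|T_u(\theta)-\theta|\le N^{-1/4}$;
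- the function $\phi(u,t)=\chi(u,T_u^{-1}(t))$ has $C^2(\Theta_0)$ norm at most $N^{1/8}$.

For $u\notin\mathcal E_N$, set $\phi(u,t)=1$.

Draw $\tau\sim\lambda$, then $Y\sim f(\cdot|\tau)$, then $(U^*,\theta^*)\sim K(\cdot|Y)$. Since $0\le\phi\le1$,
$$\int\lambda\Delta_N\ \ge\ \mathbb E\phi(U^*,\tau)-\int\lambda(t)\,\mathbb E\phi(U,t)\,dt.\tag{B.2}$$
Define $\Gamma(y,\theta)=\int\chi(u,\theta)Q_\theta(du|y)$. We compare both terms of (B.2) with
$$\Gamma_N=\mathbb E\Gamma(Y,\tau)=\int\lambda(\theta)\,\mathbb E\chi(U,\theta)\,d\theta.$$

### B.2 The Test under the Nominal Distribution

On $\mathcal E_N$, substitute $t=T_U(\theta)$. By (A.4),
$$\lambda(T_U)\det\nabla T_U=\lambda+\lambda\bar H+\nabla\lambda^\top\bar V+O_\prec(N^{-1}).$$
Therefore
$$\int\lambda(t)\,\mathbb E\phi(U,t)\,dt=\Gamma_N+\int\mathbb E\big[(\lambda\bar H+\nabla\lambda^\top\bar V)\chi(U,\theta)\big]d\theta+o(N^{-1/2}).$$

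The function $\Pi_1H+k$ is orthogonal to $V$ and to $H-\Pi_1H-k$. By (B.1), the central limit theorem and uniform integrability, $N^{1/2}\mathbb E[\bar V\chi]\to0$ and
$$N^{1/2}\,\mathbb E[\bar H\chi]\to\mathbb E[\sigma\xi\,\psi_{2\epsilon}(\sigma\xi)]=-\frac{\sigma^2}{\sqrt{2\pi(\sigma^2+2\epsilon)}},$$
where $\xi$ is standard Gaussian. Both sequences are bounded uniformly in $\theta$. Dominated convergence gives
$$\int\lambda(t)\,\mathbb E\phi(U,t)\,dt=\Gamma_N-\frac1{\sqrt{2\pi N}}\int\frac{\lambda\sigma^2}{\sqrt{\sigma^2+2\epsilon}}+o(N^{-1/2}).\tag{B.3}$$

### B.3 The Test under a Rule

We show that
$$\mathbb E\phi(U^*,\tau)\ge\Gamma_N-o(N^{-1/2}).\tag{B.4}$$

Write $T=T(Y)$. By (A.4),
$$T-\tau=N^{-1}\mathcal I(\tau)^{-1}\nabla_t\log f(Y|\tau)+O_\prec(N^{-1}).$$
Hence $\mathbb E|T-\tau|^2=O(N^{-1})$, and the event $\mathcal D=\{T\in\Theta_0\}$ has negligible complement. Integration by parts, with the divergence taken row by row, gives
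$$\int\Big|\int\lambda(t)\mathcal I(t)^{-1}\nabla_tf(y|t)\,dt\Big|\,dy\le\int|\operatorname{div}(\lambda\mathcal I^{-1})|\,dt<\infty.$$
It follows that $\mathbb E\big|\mathbb E(\tau-T\mid Y)\big|=O(N^{-7/8})$.

Given $Y$, the variables $\tau$ and $U^*$ are independent. Expanding $\phi(U^*,\cdot)$ about $T$ therefore yields
$$\Big|\mathbb E\big[\{\phi(U^*,\tau)-\phi(U^*,T)\}1_{\mathcal D}\big]\Big|=O\big(N^{1/8}(N^{-7/8}+N^{-1})\big)=o(N^{-1/2}).\tag{B.5}$$

Because the rule is concentrated on $\mathcal G(Y)$, we have $T=T_{U^*}(\theta^*)$. Thus, on $\mathcal D$,
$$\phi(U^*,T)\ge\chi(U^*,\theta^*).\tag{B.6}$$
Indeed, equality holds if $U^*\in\mathcal E_N$, and otherwise the left side is $1$.

*Arbitrary rules.* Here $k=0$, so $\chi(U^*,\theta^*)=\psi_{2\epsilon}(X(Y))=\Gamma(Y,\tau)$. Then (B.4) follows from (B.5) and (B.6).

*Two-stage rules.* We use the following expansion. Let $\xi_i$ be independent and centered, with total variance $v$. Then
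$$\mathbb E\psi\Big(\sum_i\xi_i\Big)=\mathbb E\psi(\sqrt v\xi)+\frac16\sum_i\mathbb E\xi_i^3\ \mathbb E\psi'''(\sqrt v\xi)+O\Big(\|\psi\|_{C^6}(1+v)\sum_i\mathbb E\xi_i^4\Big).\tag{B.7}$$
To verify it, replace the $\xi_i$ one at a time by Gaussian variables of the same variance, as in Lindeberg's method. Step $i$ contributes $\frac16\mathbb E\xi_i^3\,\mathbb E\psi'''(W_i)+O(\mathbb E\xi_i^4)$, where $W_i$ is the sum of the other terms. A second replacement gives
$$\mathbb E\psi'''(W_i)=\mathbb E\psi'''(\sqrt v\xi)+O\Big(\sum_j\mathbb E|\xi_j|^3+(\mathbb E\xi_i^2)^{1/2}\Big).$$
Now use $(\sum_j\mathbb E|\xi_j|^3)^2\le v\sum_j\mathbb E\xi_j^4$ and $\mathbb E|\xi_i|^3(\mathbb E\xi_i^2)^{1/2}\le\mathbb E\xi_i^4$.

Discard a negligible event determined by $(Y,\tau)$, so that $\mathcal D$ holds, $|\tau-T|\le N^{-1/4}$, and $v_2,v_3,v_4$ have bounded $C^1$ norms in $\theta$. This is possible by Assumption 1 and (A.1). For large $N$ and $|\theta-T|\le N^{-1/4}$,
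$$s(Y,\theta)+v_2(Y,\theta)=2\epsilon+v_2(Y,T)=:s_0,$$
which is free of $\theta$. Apply (B.7) under $Q_\theta(\cdot|Y)$ with $\xi_i=N^{-1/2}k(u_i,\theta)$. Since $\mathbb E\psi_s(x+\sqrt v\xi)=\psi_{s+v}(x)$,
$$\Gamma(Y,\theta)=\psi_{s_0}(X(Y))+\frac{v_3(Y,\theta)}{6\sqrt N}\,\psi_{s_0}'''(X(Y))+O(N^{-1}).$$
Hence $\Gamma(Y,\theta)=\Gamma(Y,\tau)+O(N^{-3/4})$ for all such $\theta$.

Now condition on $(Y,\tau,\theta^*)$. If $|\theta^*-T|\le N^{-1/4}$, then (B.6) and the two-stage property show that the conditional mean of $\phi(U^*,T)$ is at least $\Gamma(Y,\theta^*)=\Gamma(Y,\tau)+O(N^{-3/4})$. If $|\theta^*-T|>N^{-1/4}$, then $U^*\notin\mathcal E_N$, so $\phi(U^*,T)=1\ge\Gamma(Y,\tau)$. With (B.5), this proves (B.4).

Combining (B.2)–(B.4) and letting $\epsilon\downarrow0$ gives $\liminf\sqrt{2\pi N}\int\lambda\Delta_N\ge\int\lambda\sigma$. This inequality is homogeneous in $\lambda$. Letting smooth compactly supported functions increase to $1_O$ proves the theorem. ∎

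## Appendix C. Proof of Theorem 2

Let $\theta_0$ be the true value. All estimates are uniform for $\theta_0$ in a compact subset of $\Theta$. Bounds written with $O(\cdot)$ hold outside a negligible event. Put $\Psi=|\det|^\nu$.

For fixed $\theta$, the measure $Q_\theta(du|y)f(y|\theta)dy$ is the joint law of $(U,y_\theta)$. Hence, on the event $0<\mathcal Z(Y)<\infty$, the pair $(U^*,\theta^*)$ has density
$$\rho(u)\,w(u,\theta)\,\frac{f(G(u,\theta)|\theta_0)}{\mathcal Z(G(u,\theta))}.\tag{C.1}$$
Write $\rho(u)L(u)$ for its integral over $\theta$.

### C.1 The Conditional Mean of the Weight

Let $W(y,t)=\int w(u,t)Q_t(du|y)$, so that $\mathcal Z(y)=\int_\Theta W(y,t)f(y|t)\,dt$. Under $Q_t(\cdot|y_\theta)$, the matrices $a(u_i;t,T_U(\theta))$ are independent. Their average mean is
$$A(\theta,t)=\frac1N\sum_i\tilde a\big(g(U_i,\theta);t,T_U(\theta)\big).$$
By Assumption 1 and (A.1), their average moments of any fixed order are $O(1)$, uniformly in $\theta$ and $t$. In particular, $W=O(1)$.

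The matrix $A(\theta,\theta)$ is uniformly close to $M(\theta,\theta)$. So for $|t-\theta|$ below a fixed constant, $A(\theta,t)$ stays in a compact set of nonsingular matrices. On that set, for every matrix $D$,
$$|\Psi(A+D)-\Psi(A)-\nabla\Psi(A)\cdot D|\le C(|D|^2+|D|^{2q}).$$
Rosenthal's inequality then gives, for these $(\theta,t)$,
$$W(y_\theta,t)=\Psi(A(\theta,t))+O(N^{-1}).\tag{C.2}$$

### C.2 Two Laplace Approximations

We use Laplace's formula in the following standard form. Suppose that $\Lambda(t_0)=0$, that $\Lambda(t)\ge c_0|t-t_0|^2$, and that $F$ is bounded. Suppose the domain contains a ball of fixed radius about $t_0$ on which $\Lambda$ has bounded $C^4$ norm and $F$ is within $O(N^{-1})$ of a function with bounded $C^2$ norm. Then
$$\int Fe^{-N\Lambda}\,dt=(2\pi/N)^{q/2}\det\{\nabla^2\Lambda(t_0)\}^{-1/2}\{F(t_0)+O(N^{-1})\}.\tag{C.3}$$

Let $\mathcal B$ be a small ball of fixed radius about $\theta_0$, with closure in $\Theta$. Integrating (C.2) against the likelihood over $\{t\in\Theta:|t-\theta|\le N^{-1}\}$ shows that, for some $c_1>0$,
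$$c_1N^{-q}f(y_\theta|\theta)\le\mathcal Z(y_\theta)<\infty\qquad\text{for all }\theta\in\Theta.$$
In particular, $\{\mathcal Z(Y)\in\{0,\infty\}\}$ is negligible. For $\theta\notin\mathcal B$, identifiability and (A.1) make $f(y_\theta|\theta_0)/f(y_\theta|\theta)$ exponentially small, while $w=O(1)$. These $\theta$ contribute an exponentially small amount to $L$.

For $\theta\in\mathcal B$, write $T=T_U(\theta)$ and $J(\theta)=-\nabla_t^2\bar\ell(\theta,T)$. By (A.3), (C.2) and (C.3),
$$\mathcal Z(y_\theta)=f(y_\theta|T)\,(2\pi/N)^{q/2}\det J(\theta)^{-1/2}\{\Psi(A(\theta,T))+O(N^{-1})\}.$$
Insert this in (C.1) and substitute $\theta=T_U^{-1}(t)$. The resulting integral has exponent
$$\Lambda(t)=\bar\ell(T_U^{-1}(t),t)-\bar\ell(T_U^{-1}(t),\theta_0).$$
By (A.3), $\Lambda(t)\ge c_0|t-\theta_0|^2$. Expanding the second argument about its maximizer $t$ shows that $\nabla^2\Lambda(\theta_0)=J(\vartheta)$, where $\vartheta=T_U^{-1}(\theta_0)$. On applying (C.3) again, the factors involving $J$ cancel:
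$$L=\frac{\Psi(\bar a(\vartheta,\theta_0))}{\Psi(A(\vartheta,\theta_0))\,\det\nabla T_U(\vartheta)}+O(N^{-1}).\tag{C.4}$$

### C.3 Identification of the Constant

Functions without arguments are now evaluated at $\theta_0$. By (A.4), $\vartheta=\theta_0-\bar V+O_\prec(N^{-1})$. For any $c(y_1)$ with $c\circ g$ regular, (A.1) and (A.2) give
$$\frac1N\sum_ic(g(U_i,\vartheta))=\bar c-\mathbb E[cS]^\top\bar V+O_\prec(N^{-1})=\mathbb Ec+\overline{\Pi_1c}+O_\prec(N^{-1}).\tag{C.5}$$
Up to errors $O_\prec(N^{-1})$, the three factors in (C.4) are therefore
$$\Psi(\bar a(\vartheta,\theta_0))=\Psi(M)(1+\bar b-\beta^\top\bar V),$$
$$\Psi(A(\vartheta,\theta_0))=\Psi(M)(1+\overline{\Pi_1b}),\qquad \det\nabla T_U(\vartheta)=1+\bar H.$$
Thus $L=1-\bar R+O_\prec(N^{-1})$.

The error $\Delta_N(\theta_0)$ differs from $\mathbb E(1-L)_+$ by at most the probability that $\mathcal Z(Y)\in\{0,\infty\}$. Since $(1-L)_+\le1$, we obtain
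$$\Delta_N(\theta_0)=\mathbb E\bar R_++o(N^{-1/2}).$$
The central limit theorem, applied along convergent sequences of values of $\theta_0$, proves (7) with local uniformity. The formulas for $R_B$ and $R_F$ follow by orthogonal decomposition, with $b=0$ for $w_B$.

For $w_*$, differentiating the likelihood equation gives
$$\det\bar a(\vartheta,\theta_0)=\det J(\vartheta)\,\det\nabla T_U(\vartheta).$$
So (C.4) becomes $L=\det J(\vartheta)/\det A(\vartheta,\theta_0)+O(N^{-1})$. Both matrices are averages of the form (C.5), with mean $\mathcal I$. Hence $L=1-\bar c+O_\prec(N^{-1})$ for some $c$ in the range of $\Pi_1$. Comparing the two expansions of $L$, the central limit theorem forces $R_*=c$. Therefore $R_*=\Pi_1R_*=\Pi_1H$. ∎

## Appendix D. Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

Write $S^\circ=s^\circ(g(u_1,\theta),\theta)$. Differentiating $\mathbb Ec(g(U_1,\theta))$, for smooth $c$ with compactly supported derivative, gives $\mathbb E[\partial_\theta g\mid Y_1]=-\partial_\theta F/f_1$. By (3),
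$$\Pi_1H=\mathcal I^{-1/2}\big\{\partial_\theta s^\circ-(\partial_\theta F/f_1)\,\partial_ys^\circ\big\}.$$
This does not involve $g$. The expression in braces is the derivative of $s^\circ$ along a curve on which $F$ is constant. So $\kappa\equiv0$ if and only if $s^\circ=s_0(F)$ for a function $s_0$ free of $\theta$.

A transformed location family has this property. Conversely, if the property holds, integration in $y$ gives
$$\partial_\theta F=-\sqrt{\mathcal I}\,\zeta(F),\qquad\zeta(x)=-\int_0^xs_0.$$
Here $\zeta>0$ on $(0,1)$, because $\partial_\theta F<0$. Define $F_0$ and $\varphi_2$ by $(F_0^{-1})'=1/\zeta$ and $\varphi_2'=\sqrt{\mathcal I}$. Then $F_0^{-1}(F(y|\theta))+\varphi_2(\theta)$ is free of $\theta$, and we call it $\varphi_1(y)$. ∎

### D.2 Proof of Proposition 2

The information matrix is block diagonal between the mean and variance parameters. At fixed $u_1$, the mean block of $V$ is free of $\mu$, so it contributes nothing to $H$. Use the coordinates $\sigma_z^2,\sigma_e^2$, indexed by $r,s\in\{1,2\}$.

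Let $x_j$ be the standardized coordinates of $Y_1-X\mu$ in an eigenbasis of $BB^\top$, and put $\omega_j=\log(\sigma_e^2+\sigma_z^2\lambda_j)$. Then
$$S_r=\tfrac12\sum_j\partial_r\omega_j\,(x_j^2-1),\qquad\mathcal I_{rs}=\tfrac12\sum_j\partial_r\omega_j\,\partial_s\omega_j.$$
Different $x_j$ are built from independent Gaussian variables, and each has variance one for all $\theta$. So $\partial_rx_j$ is a centered Gaussian variable uncorrelated with every $x_l$, and hence independent of $Y_1$. Also $\partial_r\partial_s\omega_j=-\partial_r\omega_j\,\partial_s\omega_j$. Modulo scores, it follows that
$$\mathbb E[H\mid Y_1]=\sum_{r,s}(\mathcal I^{-1})_{rs}\,\mathbb E[\partial_rS_s\mid Y_1]=-\sum_jP_{jj}(x_j^2-1),$$
where $P$ is the orthogonal projection of $\mathbb R^{n_1}$ onto $\operatorname{span}(\partial_1\omega,\partial_2\omega)=\operatorname{span}(1,d)$.

Thus $\kappa^2$ is twice the squared distance from the vector $(P_{jj})$ to this span. If $\delta_j$ are the standardized $d_j$, then $P_{jj}=(1+\delta_j^2)/n_1$, and
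$$\kappa^2=\frac2{n_1^2}\sum_j(\delta_j^2-s_3\delta_j-1)^2=\frac{2(s_4-s_3^2-1)}{n_1}.$$
The vector $(\delta_j^2)$ lies in $\operatorname{span}(1,\delta)$ exactly when the $\delta_j$ take two values. This is equivalent to the $\lambda_j$ taking two values. ∎

## Appendix E. Proof of Proposition 3

### E.1 Bayesian and Fiducial Constants

Drop the subject index. Put $e=1_I^\top E/\sqrt I$ and $D=|E|^2-e^2\sim\chi^2_{I-1}$. Define $\varphi\in(0,\pi/2)$ by $c=\cot\varphi=\sigma_e/(\sqrt I\sigma_z)$, and let
$$x=Z\sin\varphi+e\cos\varphi,\qquad x'=Z\cos\varphi-e\sin\varphi.$$
For fixed $\theta$, the variables $x$ and $D$ are functions of $Y_1$, while $x'$ is independent of $Y_1$.

For $w_F$, and for a prior that does not depend on the data, $H+\beta^\top V$ is the divergence of $V$ with respect to the measure $|\det M|^\nu d\theta$. It can therefore be computed in any coordinates. We use $\mu$, $\omega_1=\log(\sigma_e^2+I\sigma_z^2)$ and $\omega_2=\log\sigma_e^2$. In these coordinates,
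$$V_\mu=\sigma_zZ1_I+\sigma_eE,\qquad V_1=x^2-1,\qquad V_2=\frac D{I-1}-1.$$
From $\cos^2\varphi=\exp(\omega_2-\omega_1)$ we get $\partial\varphi/\partial\omega_1=c/2$. Hence $H=c\,xx'$. It follows that $\kappa=0$, $\alpha=0$ and $\eta=c$. Since $c^2=(1-\gamma)/(I\gamma)$, part 1 follows from Theorems 1 and 2.

In the original coordinates, the columns of $\nabla_\theta g$ are the $I$ unit vectors, $Z1_I$ and $E$. So the fiducial matrix $M$ is constant and diagonal, and
$$2b=Z^2+(e^2+D)/I-2.$$
In the new coordinates, $d\mu\,d\sigma_z\,d\sigma_e$ has density proportional to
$$\exp(\omega_1+\omega_2/2)\,\{\exp(\omega_1)-\exp(\omega_2)\}^{-1/2}.$$
Thus $\beta_\mu=0$, $2\beta_1=1-c^2$ and $2\beta_2=1+c^2$.

The conditional mean of $b$ given $Y_1$ is a combination of $V_1$ and $V_2$, so $\Pi_1b=0$. The identities $Z^2+e^2=x^2+x'^2$ and $(cx-x')^2=(1+c^2)e^2$ give
$$2cxx'+(1-c^2)x^2-Z^2=-c^2e^2.$$
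Substituting in (7) and using $c^2+1/I=1/(I\gamma)$, we find
$$R_F=\frac1{2I\gamma}\Big(\frac D{I-1}-e^2\Big).$$
Its variance is $1/\{2I(I-1)\gamma^2\}$. Comparison with $c^2$ proves part 2.

### E.2 The Optimal Rule

Let $\mathsf T(y)$ consist of the $I$ condition means and the subject and interaction sums of squares, $SS_b$ and $SS_w$, each sum divided by $N$. The model is an exponential family of dimension $q=I+2$, and $\mathsf T$ is a diffeomorphic function of its canonical statistic. By the chain rule, $w_*$ defines the same rule as
$$w=|\det\nabla_\theta\mathsf T(G(u,\theta))|.$$
At fixed $u$, both sums of squares are free of $\mu$, and $SS_w$ is $\sigma_e^2$ times a function of $u$. The Jacobian matrix is thus block triangular, and
$$w\propto\frac{SS_w}{\sigma_e}\,\Big|\sum_i(\bar y_i-\bar y)z_i\Big|.$$

Under $Q_\theta(\cdot|y)$ we have $z_i=x_i\sin\varphi+x_i'\cos\varphi$, with $x_i$ fixed and the $x_i'$ independent standard Gaussian. The last sum is therefore Gaussian, and its mean and variance depend on $y$ only through $SS_b$. Hence $\mathcal Z(y)$, like $f(y|\theta_0)$, is a function of $\mathsf T(y)$. It is positive and finite almost everywhere.

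Let $\mathcal N(u,t)$ count the solutions $\theta\in\Theta$ of $\mathsf T(G(u,\theta))=t$. By (C.1) and the area formula, the conditional density of $U^*$ given $\mathsf T(Y)=t$ is
$$\rho(u)\,\mathcal N(u,t)\big/\mathbb E\mathcal N(U,t).\tag{E.1}$$
The equations determine $\sigma_e$, then give a quadratic equation for $\sigma_z$, and then determine $\mu$. So $\mathcal N\le2$ almost surely.

Suppose that $t$ lies in a small fixed neighborhood of its limit under $\theta_0$, and that the first and second sample moments of $u$ are close to their expectations. The quadratic then has one negative root and one root near the true $\sigma_z$, so $\mathcal N(u,t)=1$. By Gaussian and chi-square tail bounds, each of these two conditions fails with exponentially small probability.

Outside an exponentially unlikely set of values of $\mathsf T(Y)$, the density (E.1) is therefore exponentially close to $\rho$ in total variation. Averaging over $\mathsf T(Y)$ proves part 3. ∎
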